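# INEXACT NEWTON-TYPE COLLOCATION WITH ONE SOLVE PER STAGE: ORDER-INDEPENDENT RATES FOR STABLE LINEAR DYNAMICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inexact Newton-type optimization with iterated sensitivities (INIS) inherits the asymptotic rate of the iteration used for its forward problem. This paper asks how cheap that iteration can be for $q$-stage Gauss and Radau IIA collocation. For linear dynamics with spectrum in the closed left half-plane, one real factorization of the state dimension and one solve per stage are shown to suffice for an asymptotic rate $\bar\kappa<1$ that is independent of the order, the step size and the stiffness. The schemes are of Cooper–Butcher type, and the constant $\bar\kappa$ is not computed. The proof characterizes the optimal rate by an interpolation problem for stable polynomials. Conversely, every stationary linear scheme with $q$ solves and positive real shifts has a worst-case rate of at least $\sqrt2-1-o(1)$, whatever the number of factorizations. For Gauss methods, a condition number of order at least $\sqrt q$ on the imaginary axis, in the quadrature norm, is unavoidable with at most $(2-\delta)q$ such solves. The rate bounds carry over to INIS. For nonlinear dynamics with a dissipative reference Jacobian, the upper bound acquires a perturbation term that depends on $q$.

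**Key words.** Newton-type methods, Collocation methods, Direct optimal control, Spectral Nevanlinna–Pick interpolation

**AMS subject classifications.** 49M15, 65L06, 65F08, 30E05

## 1. Introduction.

Consider one step of size $h$ of a $q$-stage collocation method with Butcher matrix $A$, applied to $\dot x=f(x,u)$ with $x\in\mathbb R^{n_x}$. The stage values $Y=(Y_1,\dots,Y_q)$ satisfy

$$g_i(Y,x,u):=Y_i-x-h\sum_{j=1}^q A_{ij}f(Y_j,u)=0,\qquad i=1,\dots,q. \tag{1}$$

In direct optimal control, these equations form the *forward problem*. They are treated by steps $\Delta Y=-M^{-1}g$, where $M$ approximates $I-hA\otimes J$ and $J\approx\partial f/\partial x$.

Quirynen, Gros and Diehl [19] showed that the asymptotic rate of their INIS method is the maximum of the rate of this forward iteration and a term measuring the Hessian error. Their result makes the choice of $M$ decisive, and they use a Single Newton scheme for the four-stage Gauss method. It leaves open which rates such inexpensive approximations can achieve, and whether these rates must deteriorate with the order.

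Exact inversion by diagonalization of $A$ needs about $q/2$ complex factorizations of size $n_x$ [6]. Cooper and Butcher [9] introduced iterations with a single real factorization. Their coefficients, and those of related schemes, have been optimized for small $q$ in [4, 10, 12]. The blended iteration [5] is defined for every $q$ and uses $2q$ solves. Its worst-case rate is $1-\cos\varphi$, where $\varphi$ is the argument of the eigenvalue of $A$ of smallest modulus. For Gauss methods, $\cos\varphi$ is of order $q^{-2/3}$, so this rate tends to one. The condition number bound of [21], which treats conjugate eigenvalues in pairs, likewise grows like $1/\cos\varphi$.

Triangular and diagonal iterations [7, 14] use several real factorizations. An order-independent preconditioner for self-adjoint parabolic problems is given in [20], and stage preconditioners for wave equations are analyzed in [17]. Factorization costs in predictive control can also be reduced by replacing collocation with diagonally implicit methods [18]. To our knowledge, no order-independent rate on the whole left half-plane was known for one factorization and $q$ solves.

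**1.1. Contributions and Outline.** The main result is Theorem 8. For Gauss and Radau IIA methods and stable linear dynamics, one real factorization and $q$ solves suffice for an asymptotic rate bounded by an absolute constant $\bar\kappa<1$. No scheme in the class of Definition 1 has a worst-case rate below one with fewer solves. Two general results lead to this theorem. The first identifies the optimal Cooper–Butcher rate with the value of an interpolation problem. The second bounds that value in terms of an *average* over the eigenvalues of $A$, whereas the bounds in [5, 21] are governed by the worst eigenvalue.

We also prove lower bounds for any number of positive real shifts. With $q$ solves, the worst-case rate is at least $\sqrt2-1-o(1)$. For Gauss methods, order-independent contraction is then impossible in the quadrature norm. The distinction between norms and asymptotic rates, which are the quantities inherited by INIS, is therefore essential.

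Section 2 defines the schemes. Section 3 proves the uniform contraction theorem and Section 4 the lower bounds. Section 5 applies the results to INIS, and Section 6 concludes.

## 2. Newton-Type Schemes for Collocation.

A real $q\times q$ matrix $A$ is called *admissible* if it is nonderogatory and its eigenvalues lie in the open right half-plane. We write

$$Q(z)=\det(I-zA),\qquad \tau(\omega)=-2\operatorname{Re}\frac{Q'(i\omega)}{Q(i\omega)}=\sum_{j=1}^q\frac{2\operatorname{Re}z_j}{|z_j-i\omega|^2}, \tag{2}$$

where $z_1,\dots,z_q$ are the zeros of $Q$. The spectral radius is denoted by $\rho(\cdot)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

**2.1. Real-Shift Schemes.** The following class includes triangular, diagonal and blended iterations with positive shifts, as well as any fixed number of sweeps of these.

DEFINITION 1. *A real-shift scheme with $N$ solves maps $q$ vectors in $\mathbb R^{n_x}$ to $q$ such vectors by a fixed sequence of real linear combinations, products with $hJ$, and $N$ solves with matrices $I-\gamma_khJ$, $\gamma_k>0$. The coefficients and shifts do not depend on $h$, $J$ or the input.*

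The scheme applies $W(hJ)$ for a rational $q\times q$ matrix function $W$, which plays the role of $M^{-1}$. Its iteration matrix and worst-case rate are

$$G(z)=I-W(z)(I-zA),\qquad \kappa(W)=\sup_{\operatorname{Re}z\le0}\rho(G(z)). \tag{3}$$

Triangularizing $J$ shows that $\rho(G(hJ))$ is the maximum of $\rho(G(z))$ over the eigenvalues $z$ of $hJ$.

Stacking the results of the solves gives $W=W_0+W_1L^{-1}W_2$ with polynomial matrices, where $L$ is lower triangular and

$$\det L(z)=\Delta(z):=\prod_{k=1}^N(1-\gamma_kz).$$

For polynomial matrices $E,F$, the Schur complement formula yields

$$\Delta\,\det(E+WF)=\det\begin{bmatrix}L&-W_2F\\ W_1&E+W_0F\end{bmatrix}, \tag{4}$$

which is a polynomial. The same argument applies to every minor of $E+WF$.

**2.2. Schemes with One Factorization.** Our upper bounds concern the following subclass [9].

DEFINITION 2. *A Cooper–Butcher scheme is given by $W=M^{-1}$ with $M(z)=(I-zT)P$. Here $P$ is real and invertible, and $T$ is real with a single eigenvalue $\gamma>0$. The infimum of $\kappa(W)$ over these schemes is denoted by $\kappa^\star(A)$.*

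The Single Newton schemes of [12] correspond to $P=I$. Our construction uses the freedom in $P$, which requires no additional solves. Write $T^{-1}=U(\gamma^{-1}I+L)U^\top$ with $U$ orthogonal and $L$ strictly lower triangular. Algorithm 1 then needs $q$ solves and $O(q^2n_x)$ further operations. Its transpose applies $M^{-\top}$ at the same cost.

---

**Algorithm 1** Application of a Cooper–Butcher approximation.

**Input:** Residual $g$ and a factorization of $I-\gamma hJ$.

1. Compute $\tilde g=(U^\top T^{-1}\otimes I)g$.
2. For $i=1,\dots,q$, solve $(I-\gamma hJ)v_i=\gamma\big(\tilde g_i-\sum_{j<i}L_{ij}v_j\big)$.

**Output:** $M^{-1}g=(P^{-1}U\otimes I)v$.

---

**2.3. Gauss and Radau IIA Methods.** Both families are A-stable, and their stability functions are irreducible Padé approximants of $e^z$ with denominators of degree $q$ [13]. Their Butcher matrices are therefore admissible. The denominators are

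$$Q_{\rm G}(z)=\sum_{k=0}^q\binom qk\frac{(2q-k)!}{(2q)!}(-z)^k,\qquad Q_{\rm R}=2(Q_{\rm G}+Q_{\rm G}'). \tag{5}$$

The second identity follows by comparing coefficients.

Let $\nu=q+\frac12$. Then $Q_{\rm G}(i\omega)$ is a constant multiple of $\omega^\nu e^{-i\omega/2}H^{(1)}_\nu(\omega/2)$, where $H_\nu^{(1)}$ is the Hankel function. The formulas for its modulus and phase [15, §§10.18, 10.49] give

$$|Q_{\rm G}(i\omega)|^2=\Big(\frac{q!}{(2q)!}\Big)^2\omega^{2q}s(\omega),\qquad \tau_{\rm G}=1-\frac1s,\qquad s(\omega)=\sum_{k=0}^q\binom{2k}{k}\frac{(q+k)!}{(q-k)!}\,\omega^{-2k}. \tag{6}$$

In particular, $0<\tau_{\rm G}\le1$. We also use the following classical result.

THEOREM 3 (Olver [16]; see also [2] and [15, §10.20]). *Let $a_n$ be the $n$th zero of the Airy function, so that $|a_n|\sim(3\pi n/2)^{2/3}$. As $q\to\infty$, the zeros of $H^{(1)}_\nu$ in the closed fourth quadrant are*

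$$\nu\,\xi(\nu^{-2/3}|a_n|)+O(\nu^{-1}),\qquad 1\le n\le\lceil q/2\rceil,$$

*uniformly in $n$. Here $\xi(t)$, $0\le t\le(3\pi/2)^{2/3}$, is the continuous branch of*

$$\log\frac{1+\sqrt{1-\xi^2}}{\xi}-\sqrt{1-\xi^2}=\frac{2i}{3}t^{3/2}$$

*with $\xi(t)=1+2^{-1/3}e^{-2\pi i/3}t+O(t^2)$. It joins $1$ to $-1$ through the open lower half-plane.*

**2.4. A Motivating Example.** For a shift $\gamma>0$, define

$$\lambda_j=\frac{1-\gamma z_j}{1+\gamma z_j},\qquad d_j=1-|\lambda_j|\in(0,1]. \tag{7}$$

The $\lambda_j$ are the eigenvalues of $(A+\gamma I)^{-1}(A-\gamma I)$. The choice $T=\gamma I$, $P=(A+\gamma I)/(2\gamma)$ gives

$$G(z)=\frac{1+\gamma z}{1-\gamma z}\,(A+\gamma I)^{-1}(A-\gamma I),\qquad \kappa(W)=1-\min_jd_j .$$

Thus $\kappa^\star(A)<1$ for every admissible $A$.

For Gauss methods, however, Theorem 3 yields a zero at an angle of order $q^{-2/3}$ from the imaginary axis. The rate of this scheme is then at least $1-Cq^{-2/3}$ for every $\gamma$. Only a small fraction of the zeros lie near the axis, and the next section exploits this.

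## 3. Order-Independent Contraction.

**3.1. The Optimal Rate as an Interpolation Problem.** Call $r\in(0,1)$ *attainable* for $A$ with shift $\gamma>0$ if there are monic polynomials $\chi_m$ of degree $q$, defined for complex $|m|<1$, such that:

- the coefficients are holomorphic in $m$ and real for real $m$;
- all roots lie in the open right half-plane;
- $\chi_0(x)=(x-\gamma)^q$ and $\chi_r(x)=\det(xI-A)$.

This is a real two-point spectral Nevanlinna–Pick problem [1, 3, 11]. The passage from spectra to norms by a similarity, used in the next proof, is an idea from that theory [3].

THEOREM 4. *Let $A$ be admissible. Then $\kappa^\star(A)$ is the infimum of the values that are attainable with some shift. If $r$ is attainable with shift $\gamma$ and $r<r'<1$, then there are a Cooper–Butcher scheme with this shift and an inner product on $\mathbb R^q$ in which*

$$\|G(z)\|\le r'\qquad\text{for all }\operatorname{Re}z\le0. \tag{8}$$

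*Proof.* First let a Cooper–Butcher scheme satisfy $\kappa(W)<r<1$, and put

$$p(z,\mu)=\det\big((1-\mu)M(z)+\mu(I-zA)\big)=\det M(z)\,\det(I-\mu G(z)).$$

For $|\mu|\le1/r$, this polynomial has no zero with $\operatorname{Re}z\le0$. Its degree in $z$ is exactly $q$, because $G(\infty)$ exists and has spectral radius at most $\kappa(W)$. The family $\chi_m(x)=x^qp(1/x,m/r)/p(0,m/r)$ shows that $r$ is attainable.

Conversely, let $r$ be attainable. After rescaling $m$, we may assume that the family is holomorphic near the closed unit disc and that $\chi_{r'}$ is the characteristic polynomial of $A$. Let $F(m)$ be the companion matrix of $\chi_m$. For $|m|=1$, the Lyapunov equation $F^*\Pi+\Pi F=I$ has a positive definite solution $\Pi(m)$, smooth in $m$.

By the matrix spectral factorization theorem [8], $\Pi=X^*X$, where $X$ and $X^{-1}$ are holomorphic in the disc and continuous on its closure. The factor is unique if $X(0)$ is Hermitian positive definite. Since $\Pi(\bar m)=\overline{\Pi(m)}$, uniqueness implies that $X(m)$ is real for real $m$.

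The function $H=XFX^{-1}$ has positive definite Hermitian part on the circle, and hence in the disc. The real matrix $T=H(0)$ has the single eigenvalue $\gamma$. Since $A$ is nonderogatory, $H(r')$ is similar to $A$ over $\mathbb R$. The assertion is invariant under real similarity, so we may take $A=H(r')$.

Split $T=S+\Sigma$ into its symmetric part $S\succ0$ and its skew-symmetric part. Then $\tilde H=S^{-1/2}(H-\Sigma)S^{-1/2}$ has positive definite Hermitian part, and $\tilde H(0)=I$. Its Cayley transform $(\tilde H+I)^{-1}(\tilde H-I)$ is a holomorphic contraction vanishing at $0$. By the Schwarz lemma, its value $K$ at $r'$ satisfies $\|K\|_2\le r'$. Moreover, $K$ is real and

$$A=\Sigma+S^{1/2}(I+K)(I-K)^{-1}S^{1/2}.$$

Define $Z=S^{-1/2}(I-K)$, $P=S^{-1/2}Z^{-1}$ and $B(z)=S^{-1/2}(I-z\Sigma)S^{-1/2}$. Then

$$S^{-1/2}(I-zT)PZ=B-zI,\qquad S^{-1/2}(I-zA)Z=(B-zI)-(B+zI)K .$$

For $M(z)=(I-zT)P$, it follows that

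$$Z^{-1}G(z)Z=(B-zI)^{-1}(B+zI)K.$$

If $z\ne0$ and $\operatorname{Re}z\le0$, the Hermitian part of $B/z$ is $\operatorname{Re}(1/z)S^{-1}\preceq0$. Hence $(B-zI)^{-1}(B+zI)$ is a contraction, and at $z=0$ it is the identity. This proves (8) in the norm $\|Z^{-1}v\|_2$. ∎

**3.2. A Moment Criterion.** The example in Section 2.4 corresponds to moving every $\lambda_j$ separately, along $\mu\lambda_j$. We now replace each factor belonging to a small $d_j$ by a polynomial of higher degree, which is easier to deform. The excess degree is then removed with the help of the eigenvalues far from the unit circle.

THEOREM 5. *For every $\eta>0$ and $\Lambda\ge1$ there is an $r=r(\eta,\Lambda)<1$ with the following property. If $A$ is admissible, of any size $q$, and*

$$\frac1q\sum_{j=1}^qd_j^{-1-\eta}\le\Lambda \tag{9}$$

*for some $\gamma>0$, then $r$ is attainable with shift $\gamma$. In particular, $\kappa^\star(A)\le r$.*

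*Proof.* Let $b=1/(2\Lambda)$. A number $t\in(0,b)$, depending only on $\eta$ and $\Lambda$, will be fixed below. Put

$$\Omega_t=\{\mu\in\mathbb C:\operatorname{dist}(\mu,[0,1])<t\}.$$

Call an index *inner* if $d_j\ge b$, *middle* if $t\le d_j<b$, and *outer* if $d_j<t$. Each class of eigenvalues is closed under conjugation. Let $n$ and $k$ be the numbers of inner and outer indices. By (9), $n\ge q/2$. For inner and middle indices, $|\mu\lambda_j|<1$ on $\Omega_t$.

*Step 1: the outer factors.* For an outer index, let $f_j(\zeta,\mu)$ be the Taylor polynomial in $\zeta$ of $(1-\lambda_j\zeta)^\mu$ of order

$$n_j=\lceil18\,d_j^{-1}\log(2/d_j)\rceil .$$

It is a polynomial in both variables, with $f_j(\zeta,0)=1$ and $f_j(\zeta,1)=1-\lambda_j\zeta$.

For $|\zeta|\le1+d_j/2$ we have $|\lambda_j\zeta|\le1-d_j/2$, so $|\log(1-\lambda_j\zeta)|\le\log(2/d_j)$. Since $|\mu|\le2$ on $\Omega_t$,

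$$(d_j/2)^2\le|(1-\lambda_j\zeta)^\mu|\le(2/d_j)^2.$$

By Cauchy's estimate and $\log(1+d_j/2)\ge d_j/3$, the truncation error for $|\zeta|\le1$ is at most

$$(2/d_j)^3(1+d_j/2)^{-n_j}\le(d_j/2)^3 .$$

Thus $|f_j|\ge(d_j/2)^3\ge e^{-n_j}$ on the closed unit disc.

Let $F=\prod_{\rm outer}f_j$ and $D=\sum_{\rm outer}n_j$. As a polynomial in $\zeta$, $F$ has degree at most $D$, equals $1$ at the origin, and has no zero in the closed unit disc. Consequently,

$$|F|\ge e^{-D}\quad(|\zeta|\le1),\qquad |F|\le(1+|\zeta|)^D\quad(\zeta\in\mathbb C). \tag{10}$$

Since $n_j\le C_\eta d_j^{-1-\eta/2}$ with $C_\eta$ depending only on $\eta$, (9) gives

$$D\le C_\eta\Lambda\,t^{\eta/2}q. \tag{11}$$

*Step 2: removal of the excess degree.* Define

$$\Phi(\zeta,\mu)=F(\zeta,\mu)\prod_{\rm inner}(1-\mu\lambda_j\zeta),\qquad V(\zeta)=\zeta^{k+1}\prod_{\rm inner}(\zeta-\bar\lambda_j).$$

Let $\Psi(\cdot,\mu)$ be the remainder of $\Phi(\cdot,\mu)$ on division by $V$. It is a real polynomial in $(\zeta,\mu)$, of degree at most $n+k$ in $\zeta$. For $\mu\in\{0,1\}$, the degree of $\Phi$ is already at most $n+k$, so $\Psi=\Phi$. We claim that, for small $t$, $\Psi$ has no zero with $|\zeta|\le1$ and $\mu\in\Omega_t$.

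For real $\mu\in[0,1]$ and $|w|\le1$,

$$|1-\mu w|^2-\mu^2|1-w|^2=(1-\mu)(1+\mu-2\mu\operatorname{Re}w)\ge0 .$$

Hence $|\mu\lambda|\,|1-\lambda\zeta|/|1-\mu\lambda\zeta|\le1-b$ whenever $\mu\in[0,1]$, $|\lambda|\le1-b$ and $|\zeta|=1$. By compactness, there are $R\ge2$ and $t_0\in(0,b)$, depending only on $b$, such that

$$\frac{1+R|\mu\lambda|}{R-1}\cdot\frac{|1-\lambda\zeta|}{|1-\mu\lambda\zeta|}\le1-\frac b2 \tag{12}$$

for the same $\lambda,\zeta$ and all $\mu\in\Omega_{t_0}$.

Let $t\le t_0$ and $|\zeta|=1$. Hermite's remainder formula reads

$$\Phi(\zeta,\mu)-\Psi(\zeta,\mu)=\frac{V(\zeta)}{2\pi i}\oint_{|w|=R}\frac{\Phi(w,\mu)}{V(w)(w-\zeta)}\,dw .$$

On the contour, $|V(w)|\ge R(R-1)^n$ and $|w-\zeta|\ge1$. Also $|\zeta-\bar\lambda_j|=|1-\lambda_j\zeta|$. Using (10) and (12), we obtain

$$\Big|\frac{\Psi}{\Phi}-1\Big|\le(1-b/2)^{q/2}\,\big(e(1+R)\big)^D .$$

By (11), we can fix $t=t(\eta,\Lambda)$ so that the right-hand side is smaller than one for every $q\ge1$. As $\Phi$ has no zero in the closed unit disc, the maximum principle proves the claim.

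*Step 3: the interpolating family.* Put

$$p_\mu(\zeta)=\Psi(\zeta,\mu)\prod_{\rm middle}(1-\mu\lambda_j\zeta).$$

For $\mu\in\Omega_t$, this polynomial has degree at most $q$ and no zero in the closed unit disc. Moreover, $p_0=1$ and $p_1=\prod_{j=1}^q(1-\lambda_j\zeta)$.

Write $p_\mu(\zeta)=p_\mu(0)\prod_{j=1}^q(1-\ell_j\zeta)$ with $|\ell_j|<1$. Then

$$\frac{(x-\gamma)^q}{p_\mu(1)}\;p_\mu\Big(\frac{x+\gamma}{x-\gamma}\Big)$$

is monic of degree $q$, and its roots $\gamma(1+\ell_j)/(1-\ell_j)$ lie in the open right half-plane. Its coefficients are holomorphic in $\mu$ and real for real $\mu$. It equals $(x-\gamma)^q$ at $\mu=0$ and $\det(xI-A)$ at $\mu=1$.

Finally, compose this family with the conformal map from the unit disc onto $\Omega_t$ that fixes $0$ with positive derivative. This map is real on the real axis. It takes the value $1$ at a point $r\in(0,1)$ that depends only on $t$. ∎

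REMARK 6. *The exponent $1+\eta$ in (9) cannot be replaced by any $\sigma\in(0,1)$. Take $\gamma=1$ and an admissible $A$ with the eigenvalues $\varepsilon\pm i$, where $\varepsilon=q^{-1/\sigma}$, and $q-2$ eigenvalues equal to $1$. The mean of $d_j^{-\sigma}$ stays bounded, but $\sup_\omega\omega\tau(\omega)\ge2/\varepsilon$. Inequality (17) below then gives $\kappa^\star(A)\to1$.*

**3.3. Eigenvalues of the Collocation Matrices.** We next verify (9) with $\eta=1/4$.

LEMMA 7. *For the Gauss and Radau IIA methods with $\gamma=1/(2q+1)$, one has $\sum_jd_j^{-5/4}\le Cq$.*

*Proof.* All $d_j$ are positive, so it suffices to consider large $q$.

*Gauss methods.* The zeros of $Q_{\rm G}$ are $2i$ times the zeros in Theorem 3, together with their conjugates. For large $q$, the arguments $\nu^{-2/3}|a_n|$ lie in $[0,2]$. On this interval, $\xi$ is bounded and $-\operatorname{Im}\xi(t)\ge ct$. After a suitable ordering, we therefore have $|z_j|\le Cq$ and $\operatorname{Re}z_j\ge cq(j/q)^{2/3}$. Since $1-|\lambda_j|^2=4\gamma\operatorname{Re}z_j/|1+\gamma z_j|^2$, this gives

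$$d_j\ge c(j/q)^{2/3},\qquad \operatorname{Re}z_j\ge cq^{1/3},\qquad j=1,\dots,q. \tag{13}$$

It follows that

$$\sum_jd_j^{-1}\le\sum_jd_j^{-5/4}\le Cq,\qquad\sum_jd_j^{-2}\le Cq^{4/3},\qquad\#\{j:d_j\le t\}\le Cqt^{3/2}. \tag{14}$$

*Radau IIA methods.* Keep $\lambda_j,d_j$ for the Gauss method, and write $\tilde\lambda_j,\tilde d_j$ for the Radau method. Regard $\phi=Q_{\rm R}/Q_{\rm G}$ as a function of $\lambda=(1-\gamma z)/(1+\gamma z)$. By (5),

$$\phi(\lambda)=\text{const}\cdot\prod_j\frac{\lambda-\tilde\lambda_j}{\lambda-\lambda_j}=\text{const}-\gamma\sum_j\frac{(1+\lambda_j)^2}{\lambda-\lambda_j}.$$

On the unit circle, $|\phi|\ge\operatorname{Re}\phi=2-\tau_{\rm G}\ge1$. For $|u|=1$ and $0<r<1$,

$$|\phi(ru)-\phi(u)|\le4\gamma(1-r)\sum_j\frac1{d_j\,|ru-\lambda_j|}. \tag{15}$$

Choose $t_q=cq^{-2/3}$ with $t_q\le\frac12\min_jd_j$. For $1-r\le t_q$, the right-hand side of (15) is at most $8\gamma t_q\sum_jd_j^{-2}=O(q^{-1/3})$. Hence $\phi$ does not vanish there for large $q$, and all $\tilde d_j$ exceed $t_q$.

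Now let $t_q\le t\le1/6$. Choose $r\in[1-3t,1-2t]$ at distance at least $t/(4q)$ from every $|\lambda_j|$. This is possible because the excluded set has length at most $t/2$. The mean of $|ru-\lambda_j|^{-1}$ over the unit circle is then at most $C\log q$. Jensen's formula, together with $\log|\phi(ru)/\phi(u)|\le|\phi(ru)-\phi(u)|$, (14) and (15), gives

$$\sum_j\log^+\frac{|\tilde\lambda_j|}r-\sum_j\log^+\frac{|\lambda_j|}r=\frac1{2\pi}\int_0^{2\pi}\log\Big|\frac{\phi(re^{i\theta})}{\phi(e^{i\theta})}\Big|\,d\theta\le Ct\log q .$$

By (14), the second sum is at most $Cqt^{5/2}$. Every index with $\tilde d_j\le t$ contributes at least $t$ to the first sum. Therefore

$$\#\{j:\tilde d_j\le t\}\le C(qt^{3/2}+\log q).$$

Summation over dyadic values of $t$ between $t_q$ and $1/6$ yields

$$\sum_j\tilde d_j^{-5/4}\le C(q+q^{5/6}\log q)\le Cq.\qquad∎$$

**3.4. Uniform Contraction Theorem.** The preceding results combine to give the main theorem.

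THEOREM 8 (Order-independent contraction). *There is an absolute constant $\bar\kappa<1$ such that, for every $q\ge1$, the $q$-stage Gauss and Radau IIA methods each admit a Cooper–Butcher scheme with shift $\gamma=1/(2q+1)$ and*

$$\sup_{\operatorname{Re}z\le0}\rho(G(z))\le\bar\kappa. \tag{16}$$

*Moreover, $\|G(z)\|\le\bar\kappa$ for $\operatorname{Re}z\le0$ in an inner product norm that depends on the method and on $q$, but not on $z$.*

*Proof.* Lemma 7 and Theorem 5 provide one value $r<1$ that is attainable for all these methods. Apply Theorem 4 with $r'=\bar\kappa=(1+r)/2$. ∎

## 4. Lower Bounds for Real-Shift Schemes.

This section considers all schemes of Definition 1. The numbers of distinct factorizations and of products with $J$ are unrestricted.

**4.1. Asymptotic Rates.** The next proof applies the Schwarz–Pick lemma to a logarithmic derivative, as in the necessary conditions for spectral interpolation in [1, 11].

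THEOREM 9. *Let $A$ be admissible, and let a real-shift scheme with $N$ solves satisfy $\kappa(W)<1$. Then $N\ge q$ and, for every $\omega>0$,*

$$\kappa(W)\ge\frac{\omega\tau(\omega)-N}{\omega\tau(\omega)+N}. \tag{17}$$

*If $N=q$, then also*

$$\kappa(W)\ge\tan\Big(\frac12\arg\Big(i-\frac{q\,Q(i\omega)}{\omega\,Q'(i\omega)}\Big)\Big). \tag{18}$$

*Proof.* Fix $r\in(\kappa(W),1)$. By (4), $p(z,\mu)=\Delta(z)\det(I-\mu G(z))$ is a polynomial, with

$$p(z,0)=\Delta(z),\qquad p(z,1)=\big(\Delta(z)\det W(z)\big)\,Q(z).$$

It has no zero with $\operatorname{Re}z\le0$ and $|\mu|\le1/r$. Its degree in $z$ is at most $N$, because $\det(I-\mu G)$ is bounded on the imaginary axis. Since $\Delta\det W$ is a polynomial by (4), $Q$ divides $p(\cdot,1)$. Thus $N\ge q$.

The function

$$w(\mu)=-\omega\,\frac{\partial_zp(i\omega,\mu)}{p(i\omega,\mu)}$$

is holomorphic for $|\mu|<1/r$. It is the sum of $\omega/(z-i\omega)$ over the zeros $z$ of $p(\cdot,\mu)$, and each term has positive real part. In particular,

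$$w(0)=\sum_{k=1}^N\frac1{(\gamma_k\omega)^{-1}-i},\qquad 0<\operatorname{Re}w(0)\le\frac N2,\qquad\operatorname{Re}w(1)\ge\frac{\omega\tau(\omega)}2 .$$

Thus $\operatorname{Re}w$ is a positive harmonic function. Harnack's inequality gives $\operatorname{Re}w(1)\le\frac{1+r}{1-r}\operatorname{Re}w(0)$. Letting $r\downarrow\kappa(W)$ proves (17).

If $N=q$, then $p(\cdot,1)$ is a constant multiple of $Q$. The function $\psi=i+q/w$ has positive real part, and $\psi(1)$ is the number whose argument appears in (18). Each summand of $w(0)$ lies on the circle $|v-i/2|=1/2$. Hence $w(0)/q$ lies in the corresponding closed disc, which is equivalent to $\operatorname{Im}\psi(0)\le0$.

We may assume $\operatorname{Im}\psi(1)>0$, since (18) is otherwise trivial. The hyperbolic geodesic from $\psi(0)$ to $\psi(1)$ in the right half-plane then meets the real axis. The Schwarz–Pick lemma yields

$$r\ge\left|\frac{\psi(1)-\psi(0)}{\psi(1)+\overline{\psi(0)}}\right|\ge\min_{a>0}\left|\frac{\psi(1)-a}{\psi(1)+a}\right|=\tan\frac{\arg\psi(1)}2.\qquad∎$$

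For the two-stage Gauss method, (18) with $\omega=\sqrt{12}$ gives $7-4\sqrt3\approx0.072$. This is the exact value of $\kappa^\star(A)$. Indeed, for $\gamma=1/\sqrt{12}$ one has $\prod_j(1-\lambda_j\zeta)=1+(7-4\sqrt3)\zeta^2$. The polynomials $1+m\zeta^2$, transformed as in Step 3 above, show that the value is attainable.

COROLLARY 10. *Let $W_q$ be real-shift schemes with $N_q$ solves for the $q$-stage Gauss or Radau IIA methods. If $N_q\le q$, then*

$$\liminf_{q\to\infty}\kappa(W_q)\ge\sqrt2-1 .$$

*If $N_q\le\alpha q$ with $1\le\alpha<2$, then $\liminf_{q\to\infty}\kappa(W_q)\ge(2-\alpha)/(2+\alpha)$.*

*Proof.* At $\omega=2\nu$, the terms of $s(\omega)$ in (6) are

$$s_k=\binom{2k}k4^{-k}\prod_{j=1}^k\Big(1-\frac{(j-1/2)^2}{\nu^2}\Big)\le e^{-k^3/(4\nu^2)}.$$

For fixed $k$, they converge to the terms of the divergent series $\sum_k\binom{2k}k4^{-k}$. Thus $s(2\nu)\to\infty$. As $s$ is decreasing,

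$$\tau_{\rm G}\to1\quad\text{uniformly on }[0,2\nu]. \tag{19}$$

Splitting the sum at $k=q^{3/4}$ shows that $\bar k:=\sum_kks_k/\sum_ks_k=o(q)$. By (6),

$$-\frac{Q_{\rm G}'(2i\nu)}{Q_{\rm G}(2i\nu)}=\frac{\tau_{\rm G}(2\nu)}2+i\,\frac{q-\bar k}{2\nu}\longrightarrow\frac{1+i}2 .$$

The limit is the same for $Q_{\rm R}$. Indeed, $|Q_{\rm R}/Q_{\rm G}|\ge1$ on the imaginary axis, so (2), (5) and (13) give, in terms of the Gauss zeros,

$$\Big|\frac{Q_{\rm R}'}{Q_{\rm R}}-\frac{Q_{\rm G}'}{Q_{\rm G}}\Big|(i\omega)\le\sum_j\frac2{|z_j-i\omega|^2}\le\frac{\tau_{\rm G}(\omega)}{\min_j\operatorname{Re}z_j}\le Cq^{-1/3}.$$

For both families and $\omega=2\nu$, we obtain $\omega\tau(\omega)/q\to2$. The complex number in (18) tends to $(1+i)/2$. The claims follow from Theorem 9 and $\tan(\pi/8)=\sqrt2-1$. ∎

**4.2. Conditioning in the Quadrature Norm.** Let $b_i$ be the Gauss weights, and equip $\mathbb C^q$ with the norm $\|v\|^2=\sum_ib_i|v_i|^2$. For the preconditioned matrix $U(z)=W(z)(I-zA)$, define

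$$\operatorname{cond}(W)=\sup_{\omega\in\mathbb R}\|U(i\omega)\|\cdot\sup_{\omega\in\mathbb R}\|U(i\omega)^{-1}\|.$$

THEOREM 11. *For every $\delta\in(0,1]$ there is a $c_\delta>0$ such that every real-shift scheme for the $q$-stage Gauss method with $N\le(2-\delta)q$ solves satisfies $\operatorname{cond}(W)\ge c_\delta\sqrt q$.*

*Proof.* Since $K:=\operatorname{cond}(W)\ge1$, we may assume that $q$ is large and that $K$ is finite. Scale $W$ so that $\|v\|\le\|U(i\omega)v\|\le K\|v\|$. We use orthonormal coordinates, and take all $L^2$ norms with respect to $d\omega/2\pi$.

*Step 1: a density bound.* The function $V(z)=W(z)A=U(z)(I-zA)^{-1}A$ is strictly proper. By (4), $\Delta$ is a common denominator of its minors, so its McMillan degree is at most $N$. Take a minimal realization $V(z)=E(D-zI)^{-1}F$. The matrix $D$ has at most $N$ eigenvalues $\sigma_k$, all of them positive. After normalizing the observability Gramian, we have $D+D^*=E^*E$, and $v\mapsto E(D-i\omega I)^{-1}v$ is an isometry into $L^2$. Any orthonormal functions of the form $u_l(\omega)=V(i\omega)v_l$ therefore satisfy, for $\omega>0$,

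$$\sum_l\|u_l(\omega)\|^2\le\|E(D-i\omega I)^{-1}\|_{\rm F}^2=\sum_k\frac{2\sigma_k}{\sigma_k^2+\omega^2}\le\frac N\omega. \tag{20}$$

*Step 2: functions concentrated near $\omega=2q$.* Gauss methods satisfy $b_iA_{ij}+b_jA_{ji}=b_ib_j$ [13]. In orthonormal coordinates, this reads $A+A^\top=ee^\top$ with $e_i=\sqrt{b_i}$. The stability function is

$$R(z)=1+ze^\top(I-zA)^{-1}e=Q(-z)/Q(z).$$

Thus $R(i\omega)=\exp(i\theta(\omega))$ with $\theta(0)=0$ and $\theta'=\tau$. Put $k(\omega)=(I-i\omega A)^{-1}e$. Expanding $\overline{R(i\sigma)}R(i\omega)$ and substituting $ee^\top=A+A^\top$ gives

$$k(\sigma)^*k(\omega)=\frac{\exp\big(i\theta(\omega)-i\theta(\sigma)\big)-1}{i(\omega-\sigma)},\qquad\|k(\omega)\|^2=\tau(\omega)\le1. \tag{21}$$

Define nodes $\omega_l\in[0,2q]$ by $\theta(\omega_l)=2\pi l$. The vectors $k_l=k(\omega_l)$ are orthogonal. By (19), we may assume $\tau\ge1/2$ on $[0,2q]$, and the node spacings tend to $2\pi$ uniformly.

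Fix an integer $n>16/\delta$ and let $\mathcal I=[2q(1-1/n),2q]$. Let $\mathcal L$ consist of the indices $l$ that are not divisible by $n$ and for which $\omega_l$ has distance at least $2q/n^2$ from $\mathbb R\setminus\mathcal I$. Then

$$|\mathcal L|=(1+o(1))\,\frac{|\mathcal I|}{2\pi}\Big(1-\frac2n\Big)\Big(1-\frac1n\Big). \tag{22}$$

For $l\in\mathcal L$, the resolvent identity gives

$$f_l(\omega):=\frac{(I-i\omega A)^{-1}Ak_l}{\tau(\omega_l)}=\frac{k(\omega)-k_l}{i\tau(\omega_l)(\omega-\omega_l)}.$$

Hence $\|f_l(\omega)\|\le4/|\omega-\omega_l|$, and

$$\|f_l\|^2_{L^2(\mathbb R\setminus\mathcal I)}\le Cn^2/q. \tag{23}$$

Let $f=\sum_lx_lf_l$, with $x_l=0$ outside $\mathcal L$. By (21), there is a scalar function $\beta$, independent of $m$, such that

$$k_m^*f(\omega)=\frac{\beta(\omega)-x_m}{i(\omega-\omega_m)}.$$

For $\omega_m<\omega<\omega_{m+1}$, Bessel's inequality for $k_m$ and $k_{m+1}$ yields

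$$\|f(\omega)\|^2\ge\frac{|x_{m+1}-x_m|^2}{2(\omega_{m+1}-\omega_m)^2}.$$

The coefficients vanish at multiples of $n$, so $\sum_l|x_l|^2\le n^2\sum_m|x_{m+1}-x_m|^2$. Integration and summation therefore give

$$\|f\|_{L^2(\mathbb R)}^2\ge cn^{-2}\sum_l|x_l|^2. \tag{24}$$

*Step 3: comparison.* The functions $Uf_l$ are of the form considered in Step 1. Let $\Gamma$ and $\Gamma_{\mathcal I}$ be their Gram matrices over $\mathbb R$ and over $\mathcal I$. By (23) and (24),

$$\Gamma\succeq cn^{-2}I,\qquad\operatorname{tr}(\Gamma-\Gamma_{\mathcal I})\le CK^2n^2|\mathcal L|/q.$$

Integrate (20) over $\mathcal I$ for an orthonormal basis of their span. This gives

$$|\mathcal L|\Big(1-\frac{Cn^4K^2}q\Big)\le\operatorname{tr}(\Gamma^{-1}\Gamma_{\mathcal I})\le\frac{|\mathcal I|}{2\pi}\cdot\frac N{2q(1-1/n)} .$$

By (22) and the choice of $n$, it follows for large $q$ that

$$1-\frac{Cn^4K^2}q\le\frac{1-\delta/2}{1-\delta/4}\le1-\frac\delta4 .$$

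Hence $K^2\ge c\delta q/n^4$. ∎

A bound $\|G(i\omega)\|\le r<1$ for all $\omega$ implies $\operatorname{cond}(W)\le(1+r)/(1-r)$. For Gauss methods, the norms in Theorem 8 therefore cannot be uniformly equivalent to the quadrature norms.

## 5. Application to Direct Optimal Control.

Consider a direct collocation problem with one step (1) per interval, and with twice continuously differentiable dynamics, objective and further equality constraints. The stage equations form the forward problem. Their Jacobian $g_Y$ is block diagonal over the intervals, with blocks

$$I-h(A\otimes I)\operatorname{diag}(J_1,\dots,J_q),\qquad J_i=\partial_xf(Y_i,u).$$

We use the following result [19, Corollary 8]. Suppose that a KKT point satisfies the linear independence constraint qualification and the second order sufficient conditions. Suppose also that $g_Y$ is invertible, and that the approximate KKT matrix of INIS is continuously differentiable and invertible near this point. Then the asymptotic rate of INIS is

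$$\kappa_{\rm INIS}=\max(\kappa_{\rm F},\kappa_{\rm H}),\qquad\kappa_{\rm F}=\rho(I-M^{-1}g_Y),\qquad\kappa_{\rm H}=\rho(I-\tilde H_Z^{-1}H_Z). \tag{25}$$

Here $H_Z$ and $\tilde H_Z$ are the exact and the approximate reduced Hessian.

COROLLARY 12. *Under these assumptions, consider Gauss or Radau IIA collocation. On each interval, use the scheme of Theorem 8 with a fixed matrix $J$.*

*(a) If $f(x,u)=Jx+f_0(u)$ and the spectrum of $J$ lies in the closed left half-plane, then, for all $q$ and all $h>0$,*

$$\kappa_{\rm INIS}\le\max(\bar\kappa,\kappa_{\rm H}).$$

*(b) For nonlinear $f$, suppose that $J+J^\top\preceq0$ and that $\|J_i-J\|_2\le\varepsilon$ at the solution, on every interval. Then*

$$\kappa_{\rm INIS}\le\max(\bar\kappa+C_qh\varepsilon,\ \kappa_{\rm H}),$$

*where $C_q$ depends on the scheme, and hence on $q$, but not on $J$, $h$ or $n_x$.*

*Proof.* On each interval,

$$I-M^{-1}g_Y=G(hJ)+h\,W(hJ)(A\otimes I)\operatorname{diag}(J_i-J).$$

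In case (a), the second term vanishes and (16) gives $\kappa_{\rm F}\le\bar\kappa$.

In case (b), use the tensor product of the inner product from Theorem 8 with the Euclidean one on $\mathbb R^{n_x}$. For $J+J^\top\preceq0$, the matrix-valued von Neumann inequality [22] states that

$$\|F(hJ)\|\le\sup_{\operatorname{Re}z\le0}\|F(z)\|$$

for every rational matrix function $F$ that is bounded on the left half-plane. Applying it to $G$ and $W$ gives $\kappa_{\rm F}\le\bar\kappa+C_qh\varepsilon$. Both claims now follow from (25). ∎

Each interval needs one real factorization of size $n_x$. Every forward, adjoint and sensitivity direction then costs $q$ solves per iteration.

The lower bounds transfer as well. Every $z$ with $\operatorname{Re}z\le0$ is, together with $\bar z$, the spectrum of $hJ$ for a real $2\times2$ matrix $J$. By (25) and Corollary 10, INIS with $q$ real-shift solves per direction has a worst-case rate of at least $\sqrt2-1-o(1)$. This holds already for planar linear systems and an exact Hessian.

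## 6. Conclusions.

For Gauss and Radau IIA collocation of stable linear dynamics, one real factorization and one solve per stage suffice for an asymptotic rate that is bounded away from one, uniformly in the order and the stiffness. The optimal rates satisfy

$$\sqrt2-1\le\liminf_{q\to\infty}\kappa^\star(A)\le\sup_q\kappa^\star(A)<1,$$

and additional positive real shifts cannot break the lower bound. With an exact Hessian, INIS inherits these bounds.

The upper bound is an existence result, and the schemes have not been tested numerically. Its proof does not give a practically useful value of $\bar\kappa$, nor does it control the conditioning of the coefficients. The exact asymptotic value of the optimal rate remains open, as does the existence of an order-independent rate under the restriction $P=I$.
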